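\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\prox}{prox}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
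\newcommand{\norm}[1]{\|#1\|}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\To}{\rightrightarrows}

\title{An Exact Characterization of the Completion Mappings\\
of the Semidefinite Proximal Point Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A proximal point step in a positive semidefinite metric consists of an
ordinary proximal step on the range of the metric and a selection from a
completion mapping with values in its kernel. Li, Rockafellar and Sun
established several structural properties of this mapping. We determine, in
finite dimensions, exactly how much more is true. A mapping with nonempty
graph is the completion mapping of a maximal monotone mapping if and only if
its domain is a monotone set, its graph satisfies a two-point condition that we
call chord closedness, and either its domain is maximal monotone or the common
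recession cone of its values is not a subspace. The realization is explicit
and preserves semialgebraicity. A parallel theorem describes the
partial-minimizer mappings of convex functions with a prescribed closed
inf-projection.

It follows that, when one completion fiber is bounded, the semidefinite
resolvent grows at most quadratically, and this order is attained. When the
projected mapping is the identity, every mapping with nonempty convex values,
closed graph and at most quadratic growth is the completion mapping of the
gradient of a $C^\infty$ convex function. In contrast, the completion mapping
of a piecewise polyhedral maximal monotone mapping is always Lipschitz
continuous on its domain, even when its values are unbounded.
\end{abstract}

\section{Introduction}

Consider the problem of finding a zero of a maximal monotone mapping $T$ on a
finite-dimensional Hilbert space with an orthogonal splitting
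$\HH=H_*\oplus H_{**}$. The semidefinite proximal point algorithm generates
$z^k=(x^k,y^k)\in H_*\times H_{**}$ from
\begin{equation}\label{eq:ppa}
  0\in T(z^{k+1})+c_k^{-1}B_k(z^{k+1}-z^k),
\end{equation}
where $c_k>0$ and $B_k$ is self-adjoint and positive semidefinite with kernel
$H_{**}$. Li, Rockafellar and Sun \cite{LRS} analyze \eqref{eq:ppa} through
the \emph{completion mapping} and the \emph{projected mapping}
\begin{equation}\label{eq:defs}
  T_{**}(x,w):=\set{y\in H_{**}\mid (w,0)\in T(x,y)},
  \qquad \gph T_*:=\dom T_{**}.
\end{equation}
The active component $x^k$ follows a positive definite proximal point
iteration for $T_*$. The other component is any point
$y^{k+1}\in T_{**}(x^{k+1},w^{k+1})$, where
$w^{k+1}:=-c_k^{-1}B_k(x^{k+1}-x^k)$. The exact algorithm therefore depends
on $T$ only through $T_{**}$.

It is shown in \cite{LRS} that the steps are solvable from every point, or
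\emph{implementable}, precisely when $T_*$ is maximal monotone. It is also
shown that $T_{**}$ has closed graph, and that its nonempty values, called
\emph{fibers}, are convex and have a common recession cone. If one fiber is
bounded, then $T_{**}$ is locally bounded and $T_*$ is maximal. These facts
are the basis of what \cite{LRS} proves about $y^k$. To know how far those
conclusions can be improved, one needs to know which mappings occur as
$T_{**}$.

Our main result, Theorem~\ref{thm:main}, answers this question. One further
property is needed. Take chords that start at a fixed point of $\gph T_{**}$
and end at other points of it, possibly far away. If points on these chords
converge while the suitably weighted slack in the monotonicity inequality
tends to zero, then their limit belongs to $\gph T_{**}$. We call this
\emph{chord closedness}. Apart from monotonicity of $T_*$, the only other
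restriction is that $T_*$ must be maximal when the recession cone is a
subspace. Every nonempty graph with these properties is realized by an
explicit maximal monotone $T$, which is semialgebraic if the graph is.
Theorem~\ref{thm:convex} is the corresponding characterization for convex
inf-projection.

Under the one-bounded-fiber condition, chord closedness improves local
boundedness to the global estimate
\begin{equation}\label{eq:growth}
  \norm y\le\kappa\bigl(1+\norm x+\norm w+|\inner xw|\bigr)
  \qquad\forall\,(x,w,y)\in\gph T_{**}.
\end{equation}
If the monotonicity inequality for $T_*$ is strict between distinct graph
points, nothing else can be added: every mapping on $\gph T_*$ with nonempty
convex values, closed graph and growth \eqref{eq:growth} occurs. Piecewise
polyhedral mappings behave differently. For them, \cite{LRS} obtains
implementability but no control of the completions. We prove that their
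completion mappings are globally Lipschitz continuous. If such a mapping has a
zero, then exact steps with nearest-point completions converge R-linearly in
the whole space, under the assumptions of \cite{LRS} on the metrics.

Earlier work on semidefinite resolvents concerns conditions under which they
are everywhere defined or single-valued, or under which the iterates converge;
see \cite{Ha,Bredies,Alcantara} and the discussion in
\cite[Section~1]{LRS}. We know of no earlier converse to the structure results
of \cite{LRS}. The closest realization theorem is that of Baes, Diehl and
Necoara \cite{BDN}. They show that every continuous function on a compact
convex set is the minimizer mapping of a jointly convex function, by taking
the convex hull of a lifted graph; see \cite{HGL} for piecewise affine
functions. We use the same hull. Theorem~\ref{thm:convex} allows set-valued
mappings, unbounded domains and values, nonattainment, and any proper closed
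convex value function, and its conditions are necessary as well as sufficient.

The monotone case draws on the representation of monotone sets by convex
functions, due to Fitzpatrick \cite{Fitzpatrick}. Mart\'inez-Legaz and Svaiter
\cite{MLS} prove that, in finite dimensions, the representable sets are the
intersections of maximal monotone sets. Thus each point outside such a set is
avoided by some maximal extension. We need a single extension that avoids all
such points in a given subspace, and one need not exist. When it does, we
obtain it by applying the proximal-average construction of Bauschke and Wang
\cite{BW} to a suitably modified representing function. Aschenbrenner and
Fischer \cite{AF} used that construction to produce definable extensions.

Section~\ref{sec:chords} introduces chord closedness and proves the convexity
results that we need. Section~\ref{sec:realization} contains the two
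realization theorems. Section~\ref{sec:bounded} specializes them to bounded
fibers, Section~\ref{sec:polyhedral} treats piecewise polyhedral mappings, and
Section~\ref{sec:conclusion} concludes.

\medskip

\noindent\textbf{Notation.}
Every space is a real Hilbert space of finite dimension. The letters $x,w$
denote elements of $H_*$, and $P_*$ is the orthogonal projection onto $H_*$.
The recession cone of a closed convex set $C$ is $\rec C$. For points
$a=(a_1,a_2)$ and $b=(b_1,b_2)$ in the product of a space with itself, put
\[
  q(a):=\inner{a_1}{a_2},\qquad
  [a,b]:=\inner{a_1}{b_2}+\inner{b_1}{a_2}.
\]
Then $q(a\pm b)=q(a)\pm[a,b]+q(b)$ and
\begin{equation}\label{eq:identity}
  q\bigl((1-t)a+tb\bigr)=(1-t)q(a)+tq(b)-t(1-t)q(a-b).
\end{equation}
A set is monotone if $q(a-b)\ge0$ for any two of its points. We use Minty's
theorem \cite{Minty} in the following form: a monotone set is maximal if and
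only if the map $a\mapsto a_1+a_2$, which is injective on it, takes it onto the
whole space. A mapping is piecewise polyhedral if its graph is a finite union
of convex polyhedra.

\section{Chord closedness and convex hulls}\label{sec:chords}

Throughout this section, $W$ and $Y$ are Hilbert spaces,
$\psi:W\to(-\infty,+\infty]$ is lower semicontinuous, and $S$ is a nonempty
subset of $\dom\psi\times Y$. We write
\[
  S(p):=\set{y\mid(p,y)\in S},\qquad
  \widehat S:=\set{(p,y,\psi(p))\mid(p,y)\in S}\subset W\times Y\times\RR,
\]
and $\dom S:=\set{p\mid S(p)\ne\emptyset}$.

\begin{definition}[Chord closedness]\label{def:chord}
The set $S$ is chord closed relative to $\psi$ if $(\bar p,\bar y)\in S$
whenever $(p,y)\in S$, $(p^\nu,y^\nu)\in S$, $t_\nu\in[0,1]$, and
\begin{equation}\label{eq:chord}
  (1-t_\nu)\bigl(p,y,\psi(p)\bigr)+t_\nu\bigl(p^\nu,y^\nu,\psi(p^\nu)\bigr)
  \longrightarrow\bigl(\bar p,\bar y,\psi(\bar p)\bigr)
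  \quad\text{in }W\times Y\times\RR.
\end{equation}
\end{definition}

For convex $\psi$, the last component of \eqref{eq:chord} says that Jensen's
inequality becomes tight in the limit. For $\psi=q$, it says by
\eqref{eq:identity} that
\begin{equation}\label{eq:slack}
  t_\nu(1-t_\nu)\,q(p^\nu-p)\longrightarrow0.
\end{equation}
If $\psi$ is finite and continuous, the choice $t_\nu\equiv1$ shows that a
chord closed set is closed. The choice $t_\nu\to0$ constrains the set at
infinity.

\begin{lemma}\label{lem:fibers}
Let $S$ be chord closed relative to $\psi$.
\begin{enumerate}[label=(\roman*)]
\item The sets $S(p)$, $p\in\dom S$, are closed and convex and have the same
recession cone, which we denote by $K(S)$.
\item If $K(S)=\{0\}$, there is $\kappa$ such that
$\norm y\le\kappa(1+\norm p+|\psi(p)|)$ for all $(p,y)\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Taking $p^\nu\equiv p$ in \eqref{eq:chord} shows that $S(p)$ is closed and
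convex. Let $(p,y),(p',y')\in S$, $k\in\rec S(p')$ and $\tau>0$. The choice
$(p^\nu,y^\nu)=(p',y'+\nu k)$ and $t_\nu=\tau/\nu$, for large $\nu$, gives
$y+\tau k\in S(p)$. This proves (i).

If the estimate in (ii) fails, there are $(p^\nu,y^\nu)\in S$ such that
$(1+\norm{p^\nu}+|\psi(p^\nu)|)/\norm{y^\nu}\to0$ and $y^\nu/\norm{y^\nu}$
tends to a unit vector $k$. The choice $t_\nu=\tau/\norm{y^\nu}$ again gives
$y+\tau k\in S(p)$ for all $\tau>0$. Hence $k\in K(S)$.
\end{proof}

Let $h_S$ be the closed convex function on $W\times Y$ defined by
\[
  \epi h_S:=\cl\bigl(\conv\widehat S+\{(0,0)\}\times[0,\infty)\bigr).
\]
This hull involves limits of convex combinations of many points, several of
which may tend to infinity. Nevertheless, chords with one fixed endpoint
decide whether it touches $\psi$ outside $S$. The argument is in the spirit of
Klee's representation of convex sets by extreme points and rays \cite{Klee}.

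\begin{theorem}\label{thm:hull}
Suppose that either $\psi$ is convex, or $W=H_*\times H_*$, $\psi=q$, and
$\dom S$ is monotone.
\begin{enumerate}[label=(\roman*)]
\item One has $h_S(p,y)\ge\psi(p)$ everywhere, with equality on $S$. In the
second case, moreover,
\begin{equation}\label{eq:pair}
  h_S(p,y)+h_S(p',y')\ge[p,p']\qquad\forall\,(p,y),(p',y')\in W\times Y.
\end{equation}
\item If $S$ is chord closed relative to $\psi$, then
$S=\set{(p,y)\mid h_S(p,y)=\psi(p)<\infty}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assertion (i) is clear for convex $\psi$. In the second case, for
$c=(p,y,t)$ and $c'=(p',y',t')$ put
\[
  \beta(c,c'):=t+t'-[p,p'].
\]
This function is affine in each argument, increasing in $t$ and $t'$, and
equal to $q(p-p')\ge0$ on $\widehat S\times\widehat S$. It is therefore
nonnegative on $\epi h_S\times\epi h_S$. This is \eqref{eq:pair}, and the
identity $\beta(c,c)=2(t-q(p))$ gives the rest of (i).

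For (ii), put $C:=\cl\conv\widehat S$ and
$Z:=\set{(p,y,t)\in C\mid t=\psi(p)}$. If $h_S(p,y)=\psi(p)<\infty$, then
$(p,y,\psi(p))$ is a limit of points $(p^\nu,y^\nu,t^\nu+r^\nu)$ with
$(p^\nu,y^\nu,t^\nu)\in C$ and $r^\nu\ge0$. By (i) and lower semicontinuity,
$\liminf t^\nu\ge\psi(p)$. Hence $r^\nu\to0$ and $(p,y,\psi(p))\in Z$. It
remains to show that $Z\subset\widehat S$.

We use two observations. First, $Z$ is \emph{extremal} in $C$:
\[
  c,c'\in C,\quad 0<\lambda<1,\quad(1-\lambda)c+\lambda c'\in Z
  \quad\Longrightarrow\quad c,c'\in Z.
\]
For convex $\psi$, this follows from Jensen's inequality. For $\psi=q$, it
follows from
\[
  0=(1-\lambda)^2\beta(c,c)+2\lambda(1-\lambda)\beta(c,c')
    +\lambda^2\beta(c',c'),
\]
in which all terms are nonnegative. Second, call $d$ a \emph{horizon vector}
if $d=\lim\tau_\nu s^\nu$ with $s^\nu\in\widehat S$ and $0\le\tau_\nu\to0$.
The horizon vectors form a cone contained in $\rec C$, and chord closedness
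with $t_\nu=\tau_\nu$ gives
\begin{equation}\label{eq:horizon}
  s\in\widehat S,\quad d\text{ a horizon vector},\quad s+d\in Z
  \quad\Longrightarrow\quad s+d\in\widehat S.
\end{equation}

Let $L$ be the subspace of all $d$ with $\widehat S+\RR d\subset\widehat S$.
The sets $\widehat S$ and $C$ are invariant under translation by $L$, and so
is $Z$, by extremality. It is thus enough to consider $c\in Z\cap L^\perp$.
Carath\'eodory's theorem and projection onto $L^\perp$ give
\[
  c=\lim_{\nu\to\infty}\sum_{i=1}^n\lambda_i^\nu s_i^\nu,\qquad
  s_i^\nu\in\widehat S\cap L^\perp,\quad
  \lambda_i^\nu\ge0,\quad\sum_{i=1}^n\lambda_i^\nu=1,
\]
with $n$ fixed.

We claim that $M_\nu:=\max_i\norm{\lambda_i^\nu s_i^\nu}$ is bounded.
Otherwise, along a subsequence, $M_\nu\to\infty$ and
$\lambda_i^\nu s_i^\nu/M_\nu\to d_i$. The $d_i$ are horizon vectors in
$L^\perp$, not all zero, and $\sum_id_i=0$. Hence $\pm d_i\in\rec C$, so that
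$\widehat S+\RR d_i\subset Z$ by extremality. By \eqref{eq:horizon},
$\widehat S+\tau d_i\subset\widehat S$ for all $\tau\ge0$ and all $i$. Since
$-d_i=\sum_{j\ne i}d_j$, the same holds for $\tau<0$. Thus every $d_i$ lies in
$L\cap L^\perp=\{0\}$, a contradiction.

After passing to a subsequence and reordering, we therefore have
\[
  c=\sum_{i=1}^r\lambda_is_i+\sum_{j=r+1}^nd_j,\qquad
  \lambda_i>0,\quad\sum_{i=1}^r\lambda_i=1,\quad s_i\in\cl\widehat S,
\]
where the $d_j$ are horizon vectors. For $r\le l\le n$ put
$c_l:=\sum_{i\le r}\lambda_is_i+\sum_{r<j\le l}d_j$. Then $c_l\in C$ and
$c-c_l\in\rec C$. As $c$ is the midpoint of $c_l$ and $c+(c-c_l)$,
extremality gives $c_l\in Z$. Applied to $c_r$, extremality also shows that
$Z$ contains each $s_i$ and each partial barycenter
\[
  b_l:=\sum_{i\le l}\lambda_is_i\Big/\sum_{i\le l}\lambda_i,
  \qquad 1\le l\le r.
\]
Chord closedness with $t_\nu\equiv1$ gives $s_i\in\widehat S$. Since $b_l$
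lies on the segment from $b_{l-1}$ to $s_l$, chord closedness then gives
$b_1,\dots,b_r\in\widehat S$ in turn. Finally, $b_r=c_r$, and
\eqref{eq:horizon} gives $c_{r+1},\dots,c_n\in\widehat S$ in turn. Hence
$c=c_n\in\widehat S$.
\end{proof}

To treat steps that are not implementable, we must be able to lower the
inf-projection of a convex function without creating new partial minimizers.
A one-sided recession direction makes this possible.

\begin{lemma}\label{lem:lower}
In the setting of Theorem~\ref{thm:hull}, suppose that $S$ is chord closed and
$K(S)$ is not a subspace. Let $\pi$ be a proper closed convex function on $W$
with $h_S(p,y)\ge\pi(p)$ everywhere. Then there is a proper closed convex
function $h\le h_S$ such that $\inf_yh(p,y)=\pi(p)$ for all $p$, and
\begin{equation}\label{eq:samecontact}
  h(p,y)=\pi(p)<\infty\quad\Longleftrightarrow\quad h_S(p,y)=\pi(p)<\infty.
\end{equation}
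\end{lemma}

\begin{proof}
Choose $k\in K(S)$ with $-k\notin K(S)$. Put $C_0:=\epi h_S$ and
$\hat k:=(0,k,0)$. Then $\hat k\in\rec C_0$, because $\widehat S$ contains a
ray in this direction. On the other hand, $-\hat k\notin\rec C_0$, since
otherwise Theorem~\ref{thm:hull} would give $-k\in K(S)$. Define
\[
  C_1:=\Bigl\{(p,sk,t)\ \Big|\ t>\pi(p),\ \
  s\ge\norm p^2+t^2+\frac1{t-\pi(p)}\Bigr\}.
\]
The function $t-\pi(p)$ is concave and upper semicontinuous, so $C_1$ is a
nonempty closed convex set. The quadratic terms force
$\rec C_1=[0,\infty)\hat k$. Thus $C_0$ and $C_1$ have no opposite nonzero
recession vectors, and \cite[Theorem~9.8]{Rock} gives
\[
  \cl\conv(C_0\cup C_1)=(C_0+\rec C_1)\ \cup\ (C_1+\rec C_0)\ \cup
  \bigcup_{0<\lambda<1}\bigl((1-\lambda)C_0+\lambda C_1\bigr).
\]
This set contains $C_0$ and lies in the closed convex set
$E:=\set{(p,y,t)\mid t\ge\pi(p)}$. It is therefore the epigraph of a proper
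closed convex function $h$ with $\pi(p)\le h(p,y)\le h_S(p,y)$. Because it
contains $C_1$, we have $\inf_yh(p,y)=\pi(p)$.

The first set in the union equals $C_0$. Every point of the other sets
satisfies $t>\pi(p)$. For $C_1+\rec C_0$ this holds because
$\rec C_0\subset\rec E$, and for the remaining sets it holds by convexity of
$\pi$. This proves \eqref{eq:samecontact}.
\end{proof}

\section{Realization of completion mappings}\label{sec:realization}

\subsection{Maximal monotone mappings}

Take $W=H_*\times H_*$, $Y=H_{**}$ and $\psi=q$. We identify
$(p,y)=(x,w,y)$ with the point $((x,y),(w,0))$ of the subspace
\[
  V:=\HH\times H_*\subset\HH\times\HH.
\]
Under this identification, $\gph T_{**}=\gph T\cap V$. For $a=(p,y)$ and
$a'=(p',y')$ in $V$, one has $q(a)=q(p)$ and $[a,a']=[p,p']$.

\begin{theorem}\label{thm:main}
Let $G\subset(H_*\times H_*)\times H_{**}$ be nonempty. There is a maximal
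monotone mapping $T:\HH\To\HH$ with $\gph T_{**}=G$ if and only if the
following hold:
\begin{enumerate}[label=(\alph*)]
\item $\dom G$ is monotone;
\item $G$ is chord closed relative to $q$;
\item $\dom G$ is maximal monotone, or $K(G)$ is not a subspace.
\end{enumerate}
If $G$ satisfies these conditions and is semialgebraic, then $T$ can be chosen
semialgebraic.
\end{theorem}

The mapping $T$ will come from the next lemma, which is a resolvent form of
the construction in \cite{BW}. We include its short proof.

\begin{lemma}\label{lem:prox}
Let $X$ be a Hilbert space and let $h$ be proper, closed and convex on
$X\times X$. For $u\in X$ put
\[
  m=(z_1,z_2):=\prox_h(u,u),\qquad m':=(u-z_2,u-z_1),\qquad
  e(u):=\tfrac12(m+m').
\]
Then $M_h:=\set{e(u)\mid u\in X}$ is maximal monotone, and
\begin{equation}\label{eq:prox}
  q(m'-m)=\tfrac12\norm{m'-m}^2,\qquad
  h(b)\ge h(m)+[m',b-m]\quad\forall\,b\in X\times X.
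\end{equation}
If $h(b)+h(b')\ge[b,b']$ for all $b,b'$, then $M_h$ contains every point at
which $h=q$.
\end{lemma}

\begin{proof}
The two components of $m'-m$ are equal, which gives the first relation in
\eqref{eq:prox}. The second restates the inclusion
$(u,u)-m\in\partial h(m)$.

Let $\Delta$ denote differences between the points belonging to two values of
$u$. Adding two instances of the inequality in \eqref{eq:prox} gives
$[\Delta m,\Delta m']\ge0$. Since $\Delta m'-\Delta m$ also has equal
components,
\[
  4q(\Delta e)=q(\Delta m'-\Delta m)+2[\Delta m,\Delta m']\ge0.
\]
The components of $e(u)$ add up to $u$, so $M_h$ is maximal monotone by
Minty's theorem.

For the last assertion, let $g=(z,z')$ satisfy $h(g)=q(g)$, and put $u=z+z'$.
Then $h(b)\ge[b,g]-q(g)=h(g)+[g,b-g]$ for all $b$. This says that
$(u,u)-g=(z',z)\in\partial h(g)$. Hence $m=m'=g=e(u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
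\emph{Necessity.} Let $G=\gph T\cap V$ with $T$ maximal monotone. Condition
(a) is immediate. Suppose that \eqref{eq:chord} holds, and write $a=(p,y)$,
$a^\nu=(p^\nu,y^\nu)$ and $\bar a=(\bar p,\bar y)$. For every $e\in\gph T$,
\eqref{eq:identity} and \eqref{eq:slack} give
\[
  q\bigl((1-t_\nu)a+t_\nu a^\nu-e\bigr)\ge-t_\nu(1-t_\nu)q(p^\nu-p)
  \longrightarrow0.
\]
Thus $q(\bar a-e)\ge0$. By maximality, $\bar a\in\gph T\cap V$, which proves
(b).

For (c) we follow the separation argument of \cite[Theorem~3.6]{LRS}. Let
$\widetilde T$ be the partial inverse of $T$, obtained by exchanging the two
$H_{**}$-components in its graph. It is maximal monotone, the set
$D:=\cl\dom\widetilde T$ is convex and meets $H_*$, and
\cite[Lemma~3.5]{LRS} gives
\[
  K(G)=\set{k\in H_{**}\mid\inner kd\le0\ \ \forall\,d\in D}.
\]
If $H_*\cap\ri D=\emptyset$, proper separation yields $k\in H_{**}$ such that
$\inner k\cdot$ is nonpositive on $D$ and not identically zero there. Then
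$k\in K(G)$ and $-k\notin K(G)$. If $H_*\cap\ri D\ne\emptyset$, then
$T_*=P_*\widetilde T|_{H_*}$ is maximal monotone by
\cite[Theorems~12.41 and~12.43]{RW}.

\emph{Sufficiency.} Assume (a)--(c). For a nonempty monotone set
$A\subset W$, let $h_A$ denote the function on $W$ given by
Theorem~\ref{thm:hull} with $Y=\{0\}$. Put
\[
  A:=\dom G,\qquad \bar A:=M_{h_A},\qquad \pi:=h_{\bar A}.
\]
By Theorem~\ref{thm:hull}(i) and Lemma~\ref{lem:prox}, $\bar A$ is a maximal
monotone set containing $A$, and
\begin{equation}\label{eq:pi}
  \pi\ge q,\qquad \pi=q\ \text{ on }\bar A,\qquad
  \pi(p)+\pi(p')\ge[p,p']\quad\forall\,p,p'\in W.
\end{equation}
Since $\pi$ is closed and convex and equals $q$ on $A$, we have
$h_G(p,y)\ge\pi(p)$.

We claim that there is a proper closed convex function $h$ on $V$ such that
\begin{equation}\label{eq:h}
  h(p,y)\ge\pi(p),\qquad
  \inf_yh(s,y)=q(s)\quad\forall\,s\in\bar A,\qquad
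  \set{a\in V\mid h(a)=q(a)}=G.
\end{equation}
If $A$ is maximal, then $\bar A=A$, and $h=h_G$ has these properties by
Theorem~\ref{thm:hull}. Otherwise $K(G)$ is not a subspace, and we take $h$
from Lemma~\ref{lem:lower}. The first two properties are then clear, and
$q\le h\le h_G$ gives $h=q$ on $G$. Conversely, $h(p,y)=q(p)$ forces
$h(p,y)=\pi(p)=q(p)$. Then $h_G(p,y)=q(p)$ by \eqref{eq:samecontact}, so
$(p,y)\in G$ by Theorem~\ref{thm:hull}(ii). This proves the claim.

Extend $h$ by $+\infty$ to $\HH\times\HH$, and define $T$ by
\[
  \gph T:=M_h.
\]
By \eqref{eq:pi}, \eqref{eq:h} and Lemma~\ref{lem:prox}, $T$ is maximal
monotone and $G\subset\gph T\cap V$.

For the reverse inclusion, let $e=\frac12(m+m')\in M_h\cap V$. Since
$m\in\dom h\subset V$, also $m'\in V$. Let $p$, $p'$ and
$\bar p=\frac12(p+p')$ be the $W$-components of $m$, $m'$ and $e$. Fix
$s\in\bar A$. Taking $b=(s,y)$ in \eqref{eq:prox} and passing to the infimum
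over $y$, we obtain
\begin{equation}\label{eq:key}
  q(s)\ge h(m)+[p',s-p].
\end{equation}
By \eqref{eq:pi} and \eqref{eq:h}, $h(m)\ge\pi(p)\ge[p,s]-q(s)$. Hence
$2q(s)\ge[p+p',s]-[p,p']$, and therefore
\[
\begin{aligned}
  4q(s-\bar p)&=4q(s)-2[p+p',s]+q(p+p')\\
  &\ge q(p+p')-2[p,p']=q(p'-p)=\tfrac12\norm{m'-m}^2.
\end{aligned}
\]
This holds for every $s\in\bar A$, so $\bar p\in\bar A$ by maximality. The
choice $s=\bar p$ now gives $m=m'=e$. With the same choice, \eqref{eq:key}
becomes $q(e)\ge h(e)$. Thus $e\in G$ by \eqref{eq:pi} and \eqref{eq:h}.

Finally, the construction uses finitely many closed convex hulls and proximal
mappings, together with the set $C_1$ of Lemma~\ref{lem:lower}. By
Carath\'eodory's theorem and the Tarski--Seidenberg theorem, each of these is
semialgebraic when its data are.
\end{proof}

\begin{remark}
Condition (c) does not follow from (a) and (b): if $H_*\ne\{0\}$, a single
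point satisfies (a) and (b) but not (c). Theorem~\ref{thm:main} also
characterizes the semidefinite resolvents with nonempty graph, since for
$u\in H_*$,
\[
  (x,y)\in(B+cT)^{-1}Bu\quad\Longleftrightarrow\quad
  \bigl(x,c^{-1}B(u-x),y\bigr)\in\gph T_{**}.
\]
Moreover, partial inversion is a bijection of the class of maximal monotone
mappings. The theorem therefore applies without change to the completions in
bracketed progressive decoupling \cite[Section~5]{LRS}, for any choice of
brackets.
\end{remark}

\subsection{Convex inf-projection}

For a proper closed convex function $f$ on $\HH$, put
\[
  f_{\inf}(x):=\inf_yf(x,y),\qquad
  \Phi_f(x):=\set{y\mid f(x,y)=f_{\inf}(x)<\infty}.
\]
For $T=\partial f$, the subgradient inequality gives
\begin{equation}\label{eq:subdiff}
  \gph T_{**}=\set{(x,w,y)\mid y\in\Phi_f(x),\ w\in\partial f_{\inf}(x)}.
\end{equation}
The realization problem for subdifferentials thus concerns the pair
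$(f_{\inf},\Phi_f)$.

\begin{theorem}\label{thm:convex}
Let $\varphi$ be proper, closed and convex on $H_*$, and let
$S\subset\dom\varphi\times H_{**}$ be nonempty. There is a proper closed convex
function $f$ on $\HH$ with $f_{\inf}=\varphi$ and $\gph\Phi_f=S$ if and only if
the following hold:
\begin{enumerate}[label=(\alph*)]
\item $S$ is chord closed relative to $\varphi$;
\item $\dom S=\dom\varphi$, or $K(S)$ is not a subspace.
\end{enumerate}
Under these conditions, there is a semialgebraic choice of $f$ if $\varphi$ and
$S$ are semialgebraic, and there is a finite $C^\infty$ choice if $\varphi$ is
finite and $C^\infty$.
\end{theorem}

\begin{proof}
Suppose that $f$ exists. If \eqref{eq:chord} holds with $\psi=\varphi$, then
convexity and lower semicontinuity give
$f(\bar p,\bar y)\le\varphi(\bar p)$. This proves (a). The functions
$f(x,\cdot)$, $x\in\dom\varphi$, have the same recession function, so their
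directions of recession are the elements of $K(S)$. If $K(S)$ is a subspace,
these are directions of constancy. Each infimum is then attained
\cite[Theorem~27.1(b)]{Rock}, which proves (b).

Conversely, assume (a) and (b). If $\dom S=\dom\varphi$, take $f:=h_S$.
Otherwise take $f:=h$ from Lemma~\ref{lem:lower}, with $\pi=\varphi$. In both
cases $f_{\inf}=\varphi$, and $\gph\Phi_f=S$ by Theorem~\ref{thm:hull}. As
before, $f$ is semialgebraic when the data are.

Now let $\varphi$ be finite and $C^\infty$, and regard it as a function on
$\HH$. Write $f=\sup_{j\ge1}\ell_j$ with $\ell_j$ affine. Choose a $C^\infty$
convex function $\theta$ on $\RR$ that vanishes exactly on $(-\infty,0]$ and
satisfies $0\le\theta'\le1$. Put
\[
  g:=\varphi+\sum_{j\ge1}\eps_j\,\theta(\ell_j-\varphi).
\]
Here $0<\eps_j\le2^{-j}$ is so small that the $j$th term and its derivatives
up to order $j$ are bounded by $2^{-j}$ on the ball of radius $j$. Thus $g$ is
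finite and $C^\infty$. The function $(s,t)\mapsto s+\theta(t-s)$ is convex and
nondecreasing in each variable. Hence each function
$\varphi+\theta(\ell_j-\varphi)$ is convex, and so is $g$, being a convex
combination of these functions and $\varphi$. Since
$\theta(t)\le\max\{t,0\}$, we have $\varphi\le g\le f$, so that
$g_{\inf}=\varphi$. Finally, $g=\varphi$ at a point if and only if
$\ell_j\le\varphi$ there for all $j$, that is, if and only if $f=\varphi$
there.
\end{proof}

\section{One bounded fiber: sharp growth and arbitrary completions}
\label{sec:bounded}

When the active data are strictly monotone or strictly convex and the fibers
are bounded, chord closedness reduces to elementary conditions.

\begin{theorem}\label{thm:bounded}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $A\subset H_*\times H_*$ be maximal monotone, with $q(p-p')>0$ for
distinct $p,p'\in A$, and let $F:A\To H_{**}$. There is a maximal monotone $T$
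with $\gph T_*=A$, $T_{**}=F$ on $A$, and one bounded fiber if and only if $F$
has nonempty convex values and closed graph, and, for some $\kappa$,
\[
  \norm y\le\kappa\bigl(1+\norm p+|q(p)|\bigr)\qquad\forall\,(p,y)\in\gph F.
\]
\item Let $\varphi:H_*\to\RR$ be strictly convex, and let $F:H_*\To H_{**}$.
There is a proper closed convex $f$ with $f_{\inf}=\varphi$, $\Phi_f=F$, and
some $\Phi_f(x)$ nonempty and bounded if and only if $F$ has nonempty convex
values and closed graph, and, for some $\kappa$,
\[
  \norm y\le\kappa\bigl(1+\norm x+|\varphi(x)|\bigr)
  \qquad\forall\,(x,y)\in\gph F.
\]
In that case $f$ can be chosen $C^\infty$ if $\varphi$ is $C^\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Necessity follows from Theorems~\ref{thm:main} and~\ref{thm:convex} and
Lemma~\ref{lem:fibers}. For sufficiency, it is enough to show that $\gph F$ is
chord closed relative to $\psi=q$ in (i), and relative to $\psi=\varphi$ in
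(ii). Let \eqref{eq:chord} hold, and pass to a subsequence with $t_\nu\to t$.
If $t=1$, then $(p^\nu,y^\nu)\to(\bar p,\bar y)$, and closedness of the graph
applies.

Suppose $t<1$. We claim that $\bar p=p$. In (i), \eqref{eq:slack} gives
$t_\nu q(p^\nu-p)\to0$, so $q(\bar p-p)=\lim t_\nu^2q(p^\nu-p)=0$. Also
$\bar p\in A$, because $A$ is chord closed by Theorem~\ref{thm:main} with
$H_{**}=\{0\}$. Hence $\bar p=p$. In (ii), choose $\gamma>1$ with
$\gamma t<1$. Jensen's inequality with weights $\gamma t_\nu$ gives, in the
limit,
\[
  \varphi\bigl(p+\gamma(\bar p-p)\bigr)-\varphi(p)
  \le\gamma\bigl(\varphi(\bar p)-\varphi(p)\bigr),
\]
and strict convexity forces $\bar p=p$.

If $0<t<1$, it follows that $(p^\nu,y^\nu)$ converges to a point
$(p,y')\in\gph F$. Then $\bar y=(1-t)y+ty'\in F(p)$. If $t=0$, then
\eqref{eq:chord} gives $t_\nu p^\nu\to0$ and $t_\nu\psi(p^\nu)\to0$. The growth
bound yields $t_\nu y^\nu\to0$, and so $\bar y=y\in F(p)$.
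\end{proof}

The necessity of the growth bound does not use strictness. It therefore
sharpens \cite[Theorem~3.6]{LRS} under the hypotheses of that theorem.

\begin{corollary}\label{cor:quadratic}
Let $T$ be maximal monotone with one bounded fiber. Then \eqref{eq:growth}
holds for some $\kappa$. For each $c>0$ and each self-adjoint $B\succeq0$ with
kernel $H_{**}$, there is $\kappa'$ such that
\[
  \norm z\le\kappa'(1+\norm u^2)\qquad
  \forall\,u\in H_*,\ z\in(B+cT)^{-1}Bu.
\]
The exponent $2$ cannot be lowered, even for subdifferentials on $\RR^2$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} and Lemma~\ref{lem:fibers} give \eqref{eq:growth}. For
$z=(x,y)\in(B+cT)^{-1}Bu$, monotonicity of $T_*$ makes $x$ and
$w=c^{-1}B(u-x)$ Lipschitz functions of $u$, and the second estimate follows.
For sharpness, take
\[
  f(x,y):=\max\set{x^2-\tfrac12y,\ \tfrac12y}=\tfrac12x^2+\tfrac12|y-x^2|.
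\]
With $T=\partial f$, $c=1$ and $B=P_*$, the resolvent is
$u\mapsto(u/2,u^2/4)$.
\end{proof}

Theorem~\ref{thm:bounded} also shows that the boundedness of $\{y^k\}$
obtained in \cite[Theorem~4.3]{LRS} is the only restriction on that sequence.

\begin{corollary}\label{cor:sequences}
Let $x^0\in H_*$ be nonzero, and let $\{y^k\}_{k\ge1}\subset H_{**}$ be
bounded. There is a $C^\infty$ convex function $f$ such that $T=\nabla f$ has
the following properties. The mapping $T_*$ is the identity, and
$\zer T=\{0\}\times\Omega$, where $\Omega$ is the convex hull of the cluster
points of $\{y^k\}$. With $c_k\equiv1$ and $B_k\equiv P_*$, every step of
\eqref{eq:ppa} started from $(x^0,0)$ has a unique solution, and
$z^k=(2^{-k}x^0,y^k)$ for all $k\ge1$.
\end{corollary}

\begin{proof}
Let $\eta:(0,\infty)\to H_{**}$ interpolate the values
$\eta(2^{-k}\norm{x^0})=y^k$ linearly, and let it be constant to the right of
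$\norm{x^0}/2$. Put $F(x):=\set{\eta(\norm x)}$ for $x\ne0$ and
$F(0):=\Omega$. Then $F$ is bounded and has nonempty convex values and closed
graph. Apply Theorem~\ref{thm:bounded}(ii) with
$\varphi=\frac12\norm\cdot^2$. By \eqref{eq:subdiff}, $T_*$ is the identity and
$T_{**}(x,x)=F(x)$, which gives all the assertions.
\end{proof}

Without strictness, the conditions of Theorem~\ref{thm:bounded} are no longer
sufficient. Nor is it enough to add convexity along the chords that have zero
slack.

\begin{example}\label{ex:asymptotic}
Let $H_*=\RR^2$ and $H_{**}=\RR$, and put
\[
  G:=\set{\bigl((x_1,x_2),(0,x_2),x_1\sin x_2\bigr)\mid x_1,x_2\in\RR}.
\]
Then $\dom G$ is maximal monotone, and $G$ is the graph of a smooth function
with growth \eqref{eq:growth}. It contains the segment between any two of its
points $(p,y)$ and $(p',y')$ with $q(p-p')=0$. Nevertheless,
$G\ne\gph T_{**}$ for every maximal monotone $T$.
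\end{example}

\begin{proof}[{\bf Detail}]
Here $q(p-p')=(x_2-x_2')^2$, and $x_1\sin x_2$ is linear in $x_1$. This gives
the assertion about segments. Now consider the chords from the origin to the
points of $G$ with $x^\nu=(\nu,1)$, and take $t_\nu=1/\nu$. Condition
\eqref{eq:slack} holds, but the limit $((1,0),(0,0),\sin1)$ is not in $G$.
Thus $G$ is not chord closed.
\end{proof}

\section{Piecewise polyhedral mappings}\label{sec:polyhedral}

The last assertion of Theorem~\ref{thm:main} has no piecewise polyhedral
analogue, because polyhedrality of $T$ forces additional regularity.
Robinson \cite{Robinson81} proved that piecewise polyhedral mappings are
locally upper Lipschitz, a property that still permits jumps. Full Lipschitz
continuity of solution sets under right-hand-side perturbations is known for
convex quadratic programs \cite{KT} and for a subclass of monotone affine
variational inequalities \cite{Robinson07}. For completion mappings it always
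holds.

The proof applies the following projection theorem
\cite[Theorem~3.3]{LRSpoly} to the tangent cones of $\gph T$: if $T$ is
maximal monotone and piecewise polyhedral and $\gph T_*\ne\emptyset$, then
$T_*$ is maximal monotone and piecewise polyhedral.

\begin{theorem}\label{thm:polyhedral}
Let $T$ be maximal monotone and piecewise polyhedral. There is $\kappa$ such
that
\[
  \dist\bigl(y,T_{**}(p')\bigr)\le\kappa\norm{p-p'}
  \qquad\forall\,p,p'\in\gph T_*,\ y\in T_{**}(p).
\]
\end{theorem}

\begin{proof}
Write $\gph T=\bigcup_jQ_j$ with finitely many convex polyhedra $Q_j$. Put
$G:=\gph T\cap V$ and $\mu(x,w,y):=x+w$. For $a\in G$, let $\Lambda_a$ be the
union of the tangent cones at $a$ to those $Q_j$ that contain $a$. The sets
$\gph T$ and $a+\Lambda_a$ coincide near $a$, so the cone $\Lambda_a$ is
monotone.

It is also maximal. Indeed, let $u\in\HH$ and $s>0$. By Minty's theorem there
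is $e\in\gph T$ such that the two components of $e-a$ add up to $su$.
Monotonicity gives $\norm{e-a}\le s\norm u$. For small $s$, therefore,
$(e-a)/s$ is a point of $\Lambda_a$ whose components add up to $u$.

Since $0\in\Lambda_a$, the projection theorem applies to the mapping with graph
$\Lambda_a$. By Minty's theorem on $H_*$, each $d\in H_*$ equals $\mu(b)$ for
some $b\in\Lambda_a\cap V$. The set $\Lambda_a\cap V$ is a union of convex
polyhedral cones, and only finitely many such cones arise as $a$ varies.
Hoffman's bound \cite{Hoffman}, applied to each of them, gives $\kappa_0$
independent of $a$ and $d$ for which we can choose
$\norm b\le\kappa_0\norm d$. Thus
\begin{equation}\label{eq:local}
  \mu(b)=d,\qquad\norm b\le\kappa_0\norm d,\qquad
  a+sb\in G\quad\text{for all small }s>0.
\end{equation}

Now fix $a_0=(p,y)\in G$ and $p'=(x',w')\in\gph T_*$, and put
$d:=x'+w'-\mu(a_0)$. Consider the set of $\tau\in[0,1]$ for which some
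$a\in G$ satisfies
\[
  \mu(a)=\mu(a_0)+\tau d,\qquad\norm{a-a_0}\le\kappa_0\tau\norm d.
\]
This set contains $0$, and it is closed because $G$ is closed. By
\eqref{eq:local}, its largest element is $1$. A corresponding point $a$ has
the form $(p',y')$, since $(x,w)\mapsto x+w$ is injective on $\gph T_*$. Hence
$\norm{y'-y}\le\kappa_0\norm d\le\sqrt2\,\kappa_0\norm{p-p'}$.
\end{proof}

For this class, the boundedness and uniqueness hypotheses in
\cite[Theorem~4.3]{LRS} can be replaced by a selection rule when the steps are
exact.

\begin{corollary}\label{cor:polyhedral}
Let $T$ be maximal monotone and piecewise polyhedral with
$\zer T\ne\emptyset$. Let $c_k$ and $B_k$ satisfy
\cite[Assumption~4.2]{LRS}, as they do when they are constant. Suppose that
the steps \eqref{eq:ppa} are exact and that $y^{k+1}$ is the point of
$T_{**}(x^{k+1},w^{k+1})$ nearest to $y^k$. Then $z^k$ converges R-linearly to
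a zero of $T$.
\end{corollary}

\begin{proof}
The mapping $T_*$ is maximal monotone and piecewise polyhedral, so it is
metrically subregular at its zeros \cite{Robinson81}. By
\cite[Corollary~4.5]{LRS}, $\dist(x^k,\zer T_*)=O(\rho^k)$ for some
$\rho\in(0,1)$. In the norm induced by $B_k$ on $H_*$, an exact step is no
longer than the distance from $x^k$ to $\zer T_*$. The assumption makes these
norms uniformly equivalent and gives $\inf_kc_k>0$. Hence $x^{k+1}-x^k$ and
$w^{k+1}$ are $O(\rho^k)$. By Theorem~\ref{thm:polyhedral}, so is
$y^{k+1}-y^k$. The limit of $z^k$ is a zero because $\gph T$ is closed.
\end{proof}

When $T_*$ is the identity, Theorem~\ref{thm:polyhedral} has a converse.

\begin{proposition}\label{prop:converse}
Let $F:H_*\To H_{**}$ have nonempty values. There is a piecewise polyhedral
maximal monotone $T$ such that $T_*$ is the identity and $T_{**}(x,x)=F(x)$ for
all $x$ if and only if $F$ is piecewise polyhedral, convex-valued, and
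Lipschitz continuous in the Hausdorff distance.
\end{proposition}

\begin{proof}
Necessity follows from \eqref{eq:defs}, convexity of the fibers, and
Theorem~\ref{thm:polyhedral}. For the converse, describe the pieces of
$\gph F$ by linear inequalities, and let $n_1,\dots,n_r$ be all the coefficient
vectors of $y$ that appear. We claim that
\begin{equation}\label{eq:normal}
  F(x)=\set{y\mid\inner{n_i}y\le b_i(x)\ \ \forall\,i},\qquad
  b_i(x):=\sup_{y\in F(x)}\inner{n_i}y.
\end{equation}
The convex set $F(x)$ is a finite union of polyhedra described by the normals
$n_i$, so it is itself a polyhedron. Those pieces that have the same dimension
as $F(x)$ cover it, since their union is closed and dense in it. The
inequalities that are tight throughout one such piece define the affine hull
of $F(x)$. Each facet of $F(x)$ contains a facet of one such piece, and hence
is cut out, within the affine hull, by an inequality of that piece. This
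proves \eqref{eq:normal}.

Since $F$ is Lipschitz, each $b_i$ is either identically $+\infty$, in which
case we discard it, or finite and Lipschitz. In the latter case its hypograph
is a finite union of polyhedra, so $b_i$ is piecewise affine. We may thus
write $F(x)=\set{y\mid Ny\le b(x)}$, where $N$ is linear and $b$ is piecewise
affine with some Lipschitz constant $\ell>0$. Put
\[
  \sigma(x,y):=\max\set{Ny-b(x),0},\qquad
  T(x,y):=\bigl(x,\ \eps N^*\sigma(x,y)\bigr),\qquad\eps:=4/\ell^2,
\]
where the maximum is componentwise. For differences between two points, firm
nonexpansiveness of $\max\set{\cdot,0}$ gives
\[
  \inner{\Delta\sigma}{N\Delta y}
  \ge\norm{\Delta\sigma}^2+\inner{\Delta\sigma}{\Delta b}
  \ge-\tfrac14\norm{\Delta b}^2\ge-\eps^{-1}\norm{\Delta x}^2.
\]
Hence $T$ is monotone. It is continuous and piecewise affine, and therefore
maximal monotone and piecewise polyhedral. Finally, $N^*\sigma(x,y)=0$ if and
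only if $y$ minimizes the convex function $\norm{\sigma(x,\cdot)}^2$. Since
$F(x)\ne\emptyset$, this holds if and only if $y\in F(x)$.
\end{proof}

\begin{example}\label{ex:sign}
Let $H_*=H_{**}=\RR$. Put $F(x):=\set{x/|x|}$ for $x\ne0$ and $F(0):=[-1,1]$.
The piecewise polyhedral set $\set{(x,x,y)\mid y\in F(x)}$ equals
$\gph T_{**}$ for a semialgebraic subdifferential $T$, but for no piecewise
polyhedral maximal monotone $T$.
\end{example}

\begin{proof}[{\bf Detail}]
The first assertion follows from Theorems~\ref{thm:bounded}(ii)
and~\ref{thm:convex} with $\varphi(x)=x^2/2$. The second follows from
Theorem~\ref{thm:polyhedral}, because $\dist(-1,F(x))=2$ for all $x>0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The three conditions of Theorem~\ref{thm:main} express everything that maximal
monotonicity implies about a completion mapping with nonempty graph, and hence
about the exact semidefinite proximal point iteration. With bounded fibers
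they give at most quadratic growth. They give no continuity beyond a closed
graph, even for smooth or semialgebraic convex minimization. Piecewise
polyhedrality gives Lipschitz continuity. We have characterized the completion
mappings in that class only when the projected mapping is the identity, and
the general piecewise polyhedral case is not settled here.

\end{document}
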